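\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cd}{cd}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Time-Optimal Control of Nonlinear Flexible Structures:\\
Exact Solution for the Crane at Moderate Force\\
and for Springs of Stiffness Ratio up to Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fastest rest-to-rest maneuver of a body with one linear mode has at most three switches, and its duration obeys Keppler's identity $T^2=T_r^2+2T_s^2$. We prove that both facts hold exactly, for every step size, in two undamped nonlinear models. The first is the planar overhead crane with fixed cable length and no small-angle approximation, for any trolley and payload masses $m_t,m_p$ and any force bound $F_{\max}^2\le m_t(m_t+m_p)g_0^2/48$, where $g_0$ is gravity. The second is the two-mass system with any odd spring whose tangent stiffness varies by at most a factor of two, at any force bound. The optimum is unique among all measurable controls, and is computed by inverting one increasing function given by quadratures. For an odd $C^1$ spring with stiffness merely bounded away from zero, the same control is optimal near every natural motion. A restriction is needed for the global statement: we give a spring with stiff end stops for which, at arbitrarily long steps, no control with at most three switches is optimal.
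\end{abstract}

\section{Introduction}

A rigid body needs the time $T_r=2\sqrt L$ for a normalized step $L$. Keppler~\cite{K} recently determined what one linear undamped mode adds. The optimal control is odd, has at most three switches, and takes a time $T$ with $T^2=T_r^2+2T_s^2$, where $T_s$ is the length of a central synchronization phase. The controls themselves, and the \emph{natural motions} at which $T_s=0$, go back to Keppler and De Luca~\cite{KD}. The optimality proof in~\cite{K} starts from the odd symmetry~\cite{SKM} and the three-switch bound~\cite{PF}, which are results of linear theory.

The machines behind this model are nonlinear. A crane carries a pendulum, and the stiffness of an elastic transmission changes with load. Minimum-time transport of a pendulum is a classical problem~\cite{CAS}, usually solved after linearization. The closest nonlinear work we know is that of Kayumov~\cite{Ka}, who constructs trajectories satisfying the necessary conditions for a cart with a pendulum of negligible mass. A global solution by direct comparison has been obtained for a different, second-order problem, the pendulum controlled through its length~\cite{TKI}. We know of no proof of global optimality at all step sizes for the nonlinear crane or the nonlinear two-mass system.

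There are two obstacles. First, reachable sets need not be convex. Pontryagin's principle is then only necessary, and uniqueness, symmetry and the absence of singular arcs all require proof. Second, the period depends on the energy. A short pulse early in the maneuver shifts the final phase in proportion to the duration, so even a weak nonlinearity is not a small perturbation on long steps. This raises the question: \emph{is the Pythagorean law a property of the mechanical system, or only of its linearization?}

Our contributions are the following. Throughout, the models are undamped and only the input is constrained.
\begin{enumerate}
\item For the planar crane with $F_{\max}^2\le m_t(m_t+m_p)g_0^2/48$, and for all odd springs of stiffness ratio at most two, we find the unique time-optimal control at every step size (Theorem~\ref{thm:main}). The crane range contains the container crane of~\cite{K}. For an acceleration-driven trolley it allows $1.41\,\mathrm{m/s^2}$. The linear solution is a special case, and our proof does not use~\cite{SKM,PF}.
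\item For these systems the Pythagorean identity is exact and $T_s$ is bounded (Corollary~\ref{cor:pyth}). The time-displacement law is given by quadratures, which are elliptic for the acceleration-driven crane.
\item For odd $C^1$ springs with stiffness bounded away from zero, and no limit on the ratio, the same control is optimal in a window around each natural motion. The width of the window in boost time does not depend on the number of cycles (Theorem~\ref{thm:local}).
\item For an explicit spring of stiffness ratio $10^4$ the three-switch bound is false (Theorem~\ref{thm:fail}). The cause is the second obstacle above.
\end{enumerate}

The proof compares the candidate with one competitor at a time. Their difference solves a linear equation whose coefficient is a secant stiffness, and from this equation we build a switching function adapted to the competitor. It is used only for about one cycle around the midpoint. Outside that cycle we use Alekseev's nonlinear variation-of-constants formula~\cite{Al}, together with a bound on the dependence of the period on the energy.

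\section{Problem Formulation}

Both systems take the form (Appendix~\ref{app})
\begin{equation}\label{eq:model}
\ddot x=u,\qquad \ddot q=u\,b(q)-\sigma(q),\qquad |u|\le1 .
\end{equation}
Here $x$ is the center of mass and $q$ the internal coordinate. The functions $\sigma$ and $b$ are locally Lipschitz, $\sigma$ is odd, $b$ is even, and $b(0)=1$.

By a \emph{spring} we mean the case $b\equiv1$ with $\sigma'\ge k_->0$ almost everywhere. The \emph{crane} has a rigid massless cable, and its swing angle obeys
\begin{equation}\label{eq:crane}
(1+r\sin^2\theta)\,\ddot\theta+r\sin\theta\cos\theta\,\dot\theta^2+\sin\theta=\epsilon u\cos\theta,
\end{equation}
where $r=m_p/m_t$ and $\epsilon=F_{\max}/((m_t+m_p)g_0)>0$. The coordinate $q=\epsilon^{-1}\int_0^\theta(1+r\sin^2\vartheta)^{1/2}d\vartheta$ brings it to the form~\eqref{eq:model}. The case $r=0$ describes a trolley whose acceleration is the input and is bounded by $\epsilon g_0$. The main theorem assumes one of the following.
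\begin{description}
\item[\normalfont(S)] The system is a spring with $k_-\le\sigma'\le2k_-$ almost everywhere.
\item[\normalfont(C)] The system is the crane with $r\ge0$ and $(1+r)\epsilon^2\le1/48$.
\end{description}

A \emph{maneuver} of duration $T=2a$ is a measurable control $u\colon[-a,a]\to[-1,1]$ with a trajectory satisfying $\dot x=q=\dot q=0$ at both ends. Its displacement is $L[u]=x(a)-x(-a)$. Controls that agree almost everywhere are identified.

\begin{problem}\label{prob}
Given $L>0$, find the shortest maneuver with displacement $L$.
\end{problem}

Every maneuver has $\int u\,dt=0$ and $L[u]=-\int tu\,dt$. In terms of the deviation $\delta=|u+\sgn t|\in[0,2]$ from the rigid-body optimum,
\begin{equation}\label{eq:loss}
L[u]=a^2-\int_{-a}^a|t|\,\delta\,dt,\qquad \int_{-a}^0\delta\,dt=\int_0^a\delta\,dt .
\end{equation}
We call $a^2-L[u]$ the \emph{loss}. Two symmetries will be used. The \emph{reflection} $(q,u)(t)\mapsto(-q,-u)(-t)$ preserves the oscillator equation. The \emph{rescaling} $(t,x,q)\mapsto(\sqrt k\,t,kx,kq)$ preserves the form of~\eqref{eq:model} and divides the stiffness $\sigma'-ub'$ by $k$. Most estimates are made under the normalized hypothesis
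\begin{description}
\item[\normalfont(H1)] $0<b\le1$, and $\frac12\le\sigma'(q)-ub'(q)\le1$ for almost every $q$ and all $|u|\le1$.
\end{description}

\section{Phase-Space Geometry}

\subsection{The Synchronization Time}

Let $q^0$ be the solution with $u\equiv1$ and $q^0(0)=\dot q^0(0)=0$. For a spring, and under (C), it is even and periodic with some least period $P$, and it is positive except at multiples of $P$. Follow it for a time $\alpha\ge0$ and then switch to $u=-1$. Let $g(\alpha)$ be the further time needed to reach $q=0$.

\begin{lemma}\label{lem:g}
For a spring, $g$ is continuous and $P$-periodic, and vanishes exactly at the multiples of $P$. Moreover $g\le\pi/(2\sqrt{k_-})$. If $k_-=1$, then $0\le q\le2$ and $-\sqrt8\le\dot q\le1$ along both arcs.
\end{lemma}

\begin{proof}
Rescale to $k_-=1$, so that $V(q):=\int_0^q\sigma\ge q^2/2$. On the first arc $\dot q^2=2q-2V\le2q-q^2$, hence $q\le2$ and $|\dot q|\le1$. Let $(q_1,p_1)$ be the switching state. On the second arc $\frac12\dot q^2+V+q=2q_1\le4$ and $\ddot q<0$, which gives the remaining bounds.

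While $q\ge0$ on the second arc, $\ddot q+q\le-1$. Thus $q\le(1+q_1)\cos t+p_1\sin t-1$ at time $t\le\pi$ after the switch. At $t=\pi/2$ the right side is $p_1-1\le0$, so $g\le\pi/2$. The crossing speed is $2\sqrt{q_1}$, so $g$ is continuous where $q_1>0$. As $(q_1,p_1)\to0$, the bound $\ddot q\le-1$ gives $g\to0$.
\end{proof}

\subsection{Sturm Bounds and the Period}

Consider the equation
\begin{equation}\label{eq:hill}
\ddot\lambda+k(t)\lambda=0
\end{equation}
with measurable $k$. Write $S(t,\tau)=-S(\tau,t)$ for the solution with value $0$ and slope $1$ at $t=\tau$. A \emph{hump} of a solution is an interval between consecutive zeros. The next lemma collects standard comparison estimates. It also applies after a change of sign or a reversal of time.

\begin{lemma}\label{lem:sturm}
Let $\frac12\le k\le1$. Let $\lambda$ be positive on a hump $(z,z')$, with maximum $M$ at $t_m$ and $c=\dot\lambda(z)$. Then $t_m-z$ and $z'-t_m$ lie in $[\pi/2,\pi/\sqrt2]$, and $|\dot\lambda(z')|\le M\le\sqrt2\,c$. On the hump,
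\[
c\sin\xi\le\lambda(z+\xi)\le\sqrt2\,c\sin(\xi/\sqrt2),\qquad \lambda(t)\ge M\cos(t-t_m).
\]
\end{lemma}

\begin{proof}
On the hump $\ddot\lambda+\lambda\ge0\ge\ddot\lambda+\lambda/2$. Variation of constants from $t_m$ gives $M\cos\xi\le\lambda(t_m\pm\xi)\le M\cos(\xi/\sqrt2)$ there for $0\le\xi\le\pi$, and this locates $z$ and $z'$. Variation of constants from $z$ gives the sine bounds. Finally, $\dot\lambda(z')^2=2\int_{t_m}^{z'}k\lambda|\dot\lambda|\,dt\le M^2$.
\end{proof}

\begin{lemma}\label{lem:twist}
Let $U$ be smooth with $\frac12\le U''\le1$. Let $P(\rho)$ be the period of the orbit of $\ddot q=-U'(q)$ with maximal speed $\rho>0$. Then $P(\rho)\le2\sqrt2\,\pi$ and $|\rho P'(\rho)|\le P(\rho)/4$.
\end{lemma}

\begin{proof}
Normalize $\min U=0$ and fix one side of the equilibrium. Let $\Pi(\rho)$ be the time from the equilibrium to the turning point on that side. It suffices to prove $\Pi\le\pi/\sqrt2$ and $|\rho\Pi'|\le\Pi/4$.

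Write $U'^2=K(2U)$ on this side. Then $K(0)=0$ and $K'=U''\in[\frac12,1]$. Put $h(v)=v/\sqrt{K(v^2)}\in[1,\sqrt2]$. The classical substitution $\sqrt{2U}=\rho\sin\vartheta$ gives
\begin{equation}\label{eq:period}
\Pi=\int_0^{\pi/2}h(\rho\sin\vartheta)\,d\vartheta,\qquad
\rho\Pi'=\int_0^{\pi/2}\frac{h(\rho)-h(\rho\sin\vartheta)}{\cos^2\vartheta}\,d\vartheta ,
\end{equation}
the second formula after an integration by parts. In particular $\Pi\le\pi/\sqrt2$.

Fix $\rho$ and $h(\rho)$. By~\eqref{eq:period}, both $\rho\Pi'\pm\Pi/4$ decrease when $h$ increases on $(0,\rho)$. On $[0,\rho^2]$ the function $K$ lies between two piecewise linear functions with the same end values. The lower one has slope $\frac12$ and then $1$, and the upper one has slope $1$ and then $\frac12$. So it suffices to check $\rho\Pi'+\Pi/4\ge0$ for the lower function and $\rho\Pi'-\Pi/4\le0$ for the upper one. If they are linear, $\Pi'=0$. Otherwise they describe bilinear springs, for which~\eqref{eq:period} also holds.

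Let such a spring have stiffness $k_1$ for $2U<v_0^2$ and $\nu k_1$ beyond, and set $\zeta=(\rho^2-v_0^2)^{1/2}/v_0$. Joining two harmonic arcs and differentiating gives
\begin{equation}\label{eq:bilinear}
\sqrt{k_1}\,\Pi=A_\nu(\zeta):=\arctan\frac1\zeta+\frac{\arctan(\sqrt\nu\,\zeta)}{\sqrt\nu},\qquad
\sqrt{k_1}\,\rho\Pi'=\frac{(1-\nu)\zeta}{1+\nu\zeta^2}.
\end{equation}
For $\nu=\frac12$ the last expression is at most $1/\sqrt8<\pi/8\le A_{1/2}/4$. For $\nu=2$ we need $4\zeta/(1+2\zeta^2)\le A_2(\zeta)$. On $(0,1]$, $[1,\frac32]$ and $[\frac32,\infty)$ the left side is at most $\sqrt2$, $\frac43$ and $\frac{12}{11}$, respectively. The function $A_2$ decreases, with $A_2(1)>1.46$, $A_2(\frac32)>1.38$ and $A_2(\infty)>1.11$.
\end{proof}

\subsection{Response to a Pulse}

Let $\tilde q$ and $q$ be the solutions for $u=1-\delta$ and $u\equiv1$, where $0\le\delta\le2$, with the same state at a time $t_*$. For $C^1$ coefficients, Alekseev's formula reads
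\begin{equation}\label{eq:alek}
\tilde q(t)-q(t)=-\int_{t_*}^tS_\tau(t,\tau)\,b(\tilde q(\tau))\,\delta(\tau)\,d\tau .
\end{equation}
Here $S_\tau$ belongs to~\eqref{eq:hill} with $k=(\sigma'-b')(\hat q)$, and $\hat q$ is the solution with $u\equiv1$ that shares the state of $\tilde q$ at time $\tau$. The formula follows by differentiating $\hat q(t)$ with respect to $\tau$.

Suppose $\hat q$ has maximal speed $\rho$ and period $\hat P=P(\rho)$. Differentiating $\hat q(t+\hat P)=\hat q(t)$ with respect to the velocity at any time $t'$ gives
\begin{equation}\label{eq:floquet}
S_\tau(t+\hat P,t')-S_\tau(t,t')=-\frac{P'(\rho)}{\rho}\,\dot{\hat q}(t)\,\dot{\hat q}(t').
\end{equation}

\begin{lemma}\label{lem:pulse}
Assume \textup{(H1)}. For $t\ge t_*$, and with $\xi=t-\tau$,
\[
-\int_{t_*}^t\frac{\xi+\sqrt2}{2}\,\delta(\tau)\,d\tau\;\le\;\tilde q(t)-q(t)\;\le\;\int_{t_*}^t\min\Bigl\{0.39\,\xi,\ \frac\xi4+0.7\Bigr\}\,\delta(\tau)\,d\tau .
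\]
\end{lemma}

\begin{proof}
Mollification preserves (H1), so we may assume that $\sigma$ and $b$ are smooth. By~\eqref{eq:alek} it suffices to prove
\begin{equation}\label{eq:S}
-\min\{0.39\,\xi,\ \xi/4+0.7\}\le S_\tau(\tau+\xi,\tau)\le(\xi+\sqrt2)/2\qquad(\xi\ge0).
\end{equation}
For $\xi\le3\pi$ only the first three humps occur, and we apply Lemma~\ref{lem:sturm} to each. On the first, $0\le S_\tau\le\min\{\xi,\sqrt2\}$. The second starts at some $\xi_1\ge\pi$ with slope at most $\sqrt2$ in modulus. With $y=\xi-\xi_1$ it satisfies
\[
0\le-S_\tau\le2\sin(y/\sqrt2)\le\min\{0.39\,y+1.22,\ y/4+1.48\}.
\]
For the last step, the maximum of $2\sin(y/\sqrt2)-cy$ over $y\ge0$ is $\sqrt{4-2c^2}-\sqrt2\,c\arccos(c/\sqrt2)$, which equals $1.210\ldots$ for $c=0.39$ and $1.475\ldots$ for $c=\frac14$. On the third hump $\xi\ge2\pi$ and $0\le S_\tau\le2\sqrt2$. This proves~\eqref{eq:S} for $\xi\le3\pi$.

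By Lemma~\ref{lem:twist} and~\eqref{eq:floquet}, $\hat P<3\pi$, and $S_\tau$ changes by at most $\hat P/4$ when $\xi$ increases by $\hat P$. (If $\hat q$ is the equilibrium, $S_\tau$ is a sine of period below $3\pi$.) The bounds in~\eqref{eq:S} widen with slope at least $\frac14$, so they persist for all $\xi$.
\end{proof}

\section{Candidate Optimal Controls}

\subsection{The Canonical Family}

The candidates are the nonlinear counterparts of the type-1 controls of~\cite{K,KD}.

\begin{definition}
For $\alpha\ge0$ let $\gamma=g(\alpha)$ and $a=\alpha+\gamma$. The \emph{canonical control} $u_\alpha$ takes the values $+1,-1,+1,-1$ on $(-a,-\gamma)$, $(-\gamma,0)$, $(0,\gamma)$, $(\gamma,a)$.
\end{definition}

Its trajectory has $q(0)=0$, so $q$ is odd by reflection, and $u_\alpha$ is a maneuver. By~\eqref{eq:loss}, its duration and displacement are
\begin{equation}\label{eq:fw}
f(\alpha)=2\bigl(\alpha+g(\alpha)\bigr),\qquad w(\alpha)=\bigl(\alpha+g(\alpha)\bigr)^2-2g(\alpha)^2 .
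\end{equation}
Along this trajectory set $\beta(t)=1/b(q(t))$. It is even with $\beta(0)=1$, and $\beta\ge1$ under (H1). Our second hypothesis is:
\begin{description}
\item[\normalfont(H2)] Either $b\equiv1$ and $\gamma\le\pi/\sqrt2$, or $\gamma\le1.7$ and $\beta$ has a Lipschitz derivative with
\begin{equation}\label{eq:beta}
\beta\le1.05,\qquad -\tfrac17\le\ddot\beta\le\tfrac14,\qquad \dot\beta(t)/t\ge-\tfrac1{14}.
\end{equation}
\end{description}

\subsection{A Switching Function for Every Stiffness Profile}

\begin{lemma}\label{lem:switch}
Assume \textup{(H1)}, \textup{(H2)} and $\gamma>0$. Let $k\colon\mathbb R\to[\frac12,1]$ be measurable. There are a solution $\lambda$ of~\eqref{eq:hill}, with consecutive zeros $z_-<z<z_+$ and $\dot\lambda(z)=1$, and an affine function $\ell(t)=s(t-t_0)$, such that $z_-<-\gamma<z<\gamma<z_+$ and the following hold.
\begin{enumerate}
\item The function $\chi=\lambda-\beta\ell$ satisfies $u_\alpha\chi>0$ almost everywhere on $[z_-,z_+]\cap[-a,a]$.
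\item $s\ge|\dot\lambda(z_\pm)|/4$ and $\pm\ell(z_\pm)>0.7\,|\dot\lambda(z_\pm)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Interpolation.} Let $N(z)=S(\gamma,z)+S(-\gamma,z)-2\beta(\gamma)S(0,z)$ and $\zeta=\gamma/8<0.28$. Since $9\zeta<\pi$, Lemma~\ref{lem:sturm} and the alternating Taylor bounds for the sine give
\[
N(\zeta)\ge\sin7\zeta+2\sin\zeta-\sqrt2\sin(9\zeta/\sqrt2)\ge\tfrac{13}4\zeta^3+17\zeta^5-164\zeta^7>0 .
\]
In the same way $N(-\zeta)<0$. Choose $|z|\le\gamma/8$ with $N(z)=0$, and put $\lambda=S(\cdot,z)$. Then some affine $\ell$ satisfies $\chi(0)=\chi(\pm\gamma)=0$. The zeros $z_\pm$ are at distance at least $\pi$ from $z$, so they lie outside $[-\gamma,\gamma]$. By Lemma~\ref{lem:sturm},
\begin{equation}\label{eq:s}
1\ge s=\frac{\lambda(\gamma)-\lambda(-\gamma)}{2\gamma\beta(\gamma)}\ge\frac{\sin\gamma\,\cos(\gamma/8)}{\gamma\,\beta(\gamma)} .
\end{equation}
Also $|t_0|<\gamma$, because $\ell(-\gamma)<0<\ell(\gamma)$, and $s|t_0|=|\lambda(0)|\le|z|$.

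\emph{Item (i).} By reflection assume $t_0\ge0$. We have
\[
\ddot\chi+k\chi=F:=-s\bigl[(k\beta+\ddot\beta)(t-t_0)+2\dot\beta\bigr].
\]
We claim that for some $t_1\in[0,\gamma)$,
\begin{equation}\label{eq:claim}
F>0\ \text{ for }t<0,\qquad F<0\ \text{ for }t>t_1,\qquad \chi>0\ \text{ on }(0,t_1].
\end{equation}
The last part will follow from
\begin{equation}\label{eq:chi}
\dot\chi(0)=\int_{-\gamma}^0\frac{S(\tau,-\gamma)}{S(0,-\gamma)}F(\tau)\,d\tau,\qquad
\chi(t)=\dot\chi(0)S(t,0)+\int_0^tS(t,\tau)F(\tau)\,d\tau .
\end{equation}
If $b\equiv1$, then $F=-k\ell$, and the claim holds with $t_1=t_0$.

In the other case of (H2), \eqref{eq:s} gives $s>\frac12$, so $t_0\le\gamma/4$. Take $t_1=5t_0/3\le5\gamma/12$. By~\eqref{eq:beta} and $\dot\beta(0)=0$,
\[
\tfrac5{14}\le k\beta+\ddot\beta\le1.3,\qquad -\tfrac17\le2\dot\beta/t\le\tfrac12 .
\]
Hence $F\ge\frac3{14}s|t|$ for $t<0$, and $F\le-\frac3{14}s(t-t_1)$ for $t>t_1$. On $(0,t_1]$ we have $t-t_0\le0.4\,t$, so $F\ge-1.02\,st$. By concavity the weight in the first integral of~\eqref{eq:chi} is at least $1+\tau/\gamma$, so $\dot\chi(0)\ge s\gamma^2/28$. For $0<t\le t_1<0.71$ we have $S(t,0)\ge\sin t\ge0.9\,t$ and $0\le S(t,\tau)\le t-\tau$. Therefore
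\[
\chi(t)\ge st^3\Bigl(\frac{0.9}{28}\cdot\frac{144}{25}-\frac{1.02}6\Bigr)>0,
\]
which proves~\eqref{eq:claim}.

On an interval shorter than $\pi$, the Dirichlet Green function of $d^2/dt^2+k$ is negative. So~\eqref{eq:claim} gives $\chi<0$ on $(-\gamma,0)$ and $\chi>0$ on $(0,\gamma)$. In particular $\dot\chi(\pm\gamma)\le0$. By Sturm separation, $S(t,\tau)>0$ for $\gamma\le\tau<t\le z_+$. Thus
\[
\chi(t)=\dot\chi(\gamma)S(t,\gamma)+\int_\gamma^tS(t,\tau)F(\tau)\,d\tau<0\qquad\text{for }\gamma<t\le\min\{z_+,a\}.
\]
The same argument, run backward from $-\gamma$, gives $\chi>0$ on the remaining interval.

\emph{Item (ii).} We treat $z_+$ for either sign of $z$, and $z_-$ follows by reflection. Let $M\le\sqrt2$ be the maximum of $\lambda$ on $[z,z_+]$, attained at $t_m$. By Lemma~\ref{lem:sturm} it suffices to show $s\ge M/4$ and $\ell(z_+)>0.7M$.

If $\gamma\le2$, then~\eqref{eq:s} gives $s\ge0.44>M/4$ in both cases of (H2). The terms of $\ell(z)=\lambda(0)+sz$ have opposite signs and modulus at most $|z|\le\frac14$. So $\ell(z_+)\ge0.44\pi-\frac14>0.7\sqrt2$.

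If $\gamma>2$, then $\beta\equiv1$. For $z>0$, Lemma~\ref{lem:sturm} gives $|\gamma-t_m|\le0.651$, so $\lambda(\gamma)\ge0.79M$. Since $\lambda(0)<0$, we get $s\ge\lambda(\gamma)/\gamma>M/4$ and $\ell(z_+)>\ell(\gamma)\ge0.79M$. For $z\le0$ we have $|\gamma-t_m|\le0.929$, so $\lambda(\gamma)\ge0.59M$. Moreover $-\lambda(-\gamma)\ge\sin(\gamma+z)\ge0.795\ge0.56M$. Hence $s\ge1.15M/(\sqrt2\,\pi)>M/4$. Finally $\ell(z)=-\chi(z)\ge0$ by item~(i), so $\ell(z_+)\ge s\pi>0.7M$.
\end{proof}

\subsection{Global Dominance}

\begin{proposition}\label{prop:dom}
Under \textup{(H1)} and \textup{(H2)}, every maneuver $\tilde u\ne u_\alpha$ of duration $f(\alpha)$ has $L[\tilde u]<w(\alpha)$.
\end{proposition}

\begin{proof}
For $\gamma=0$ this is~\eqref{eq:loss}. Let $\gamma>0$. Denote the two trajectories by $\tilde q$ and $q$. Put $e=\tilde u-u_\alpha$ and $\Delta=\tilde q-q$, both extended by zero outside $[-a,a]$. Then $\Delta$ is $C^1$ and satisfies, exactly,
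\[
\ddot\Delta+k\Delta=e/\beta,\qquad k=\frac{(\sigma-\tilde ub)(\tilde q)-(\sigma-\tilde ub)(q)}{\tilde q-q}\in[\tfrac12,1],
\]
where we set $k=1$ if $\Delta=0$. Apply Lemma~\ref{lem:switch} to this $k$.

We have $s(w(\alpha)-L[\tilde u])=\int\ell e\,dt$ and $u_\alpha e\le0$. On $[z_-,z_+]$ substitute $\ell=(\lambda-\chi)/\beta$ and integrate $\lambda(\ddot\Delta+k\Delta)$ by parts. Since $\lambda(z_\pm)=0$ and $\dot\lambda(z_\pm)<0$, the result is
\begin{equation}\label{eq:key}
\begin{aligned}
s\bigl(w(\alpha)-L[\tilde u]\bigr)=\int_{z_-}^{z_+}\frac{|\chi e|}{\beta}\,dt
&+\Bigl[\int_{t<z_-}|\ell e|\,dt-|\dot\lambda(z_-)|\,\Delta(z_-)\Bigr]\\
&+\Bigl[\int_{t>z_+}|\ell e|\,dt+|\dot\lambda(z_+)|\,\Delta(z_+)\Bigr].
\end{aligned}
\end{equation}
If $z_-\le-a$, the first bracket vanishes. Otherwise $u_\alpha=1$ on $(-a,z_-)$, and Lemma~\ref{lem:pulse} gives
\[
\Delta(z_-)\le\int_{t<z_-}\Bigl(\frac{z_--t}4+0.7\Bigr)|e|\,dt .
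\]
On the same interval $|\ell(t)|=s(z_--t)+|\ell(z_-)|$. By Lemma~\ref{lem:switch}(ii), the first bracket is therefore at least the integral of $|e|$ against a positive weight. By reflection, so is the second. Since $e\ne0$, the right side of~\eqref{eq:key} is positive.
\end{proof}

\section{The Analytical Solution}

The crane violates (H1) at large angles. The following estimates, proved in Appendix~\ref{app}, let us show that competitive maneuvers never reach those angles.

\begin{lemma}\label{lem:crane}
Under \textup{(C)}, $g$ is continuous and $P$-periodic, vanishes exactly at the multiples of $P$, and satisfies $g\le\frac\pi2\sqrt{12/11}$. There is $Q>0$ such that, with $k_+=1.011$:
\begin{enumerate}
\item $0<b\le1$ and $k_+/2\le\sigma'-ub'\le k_+$ for $|q|\le Q$ and $|u|\le1$;
\item every canonical trajectory stays in $|q|<Q$ and satisfies~\eqref{eq:beta};
\item $Q>\max q^0+0.78\,g(\alpha)^2$ and $Q>1+g(\alpha)^2$ for all $\alpha$.
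\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Assume \textup{(S)} or \textup{(C)}. The maps $f$ and $w$ in~\eqref{eq:fw} are increasing homeomorphisms of $[0,\infty)$. For every $L>0$, Problem~\ref{prob} has exactly one solution, the canonical control $u_\alpha$ with $\alpha=w^{-1}(L)$. The minimum time is $f(w^{-1}(L))$.
\end{theorem}

\begin{proof}
We first show that $u_\alpha$ is the unique maneuver of largest displacement among those of duration $f(\alpha)$. Under (S), rescale to $k_-=\frac12$. Then (H1) holds, (H2) follows from Lemma~\ref{lem:g}, and Proposition~\ref{prop:dom} applies.

Under (C), define a truncated model. It agrees with the crane for $|q|\le Q$. Beyond that range, $b$ is continued as a constant and $\sigma$ with slope $k_+$. After rescaling by $k_+$ it satisfies (H1). It also satisfies (H2), since $\gamma$ becomes at most $1.65$ and~\eqref{eq:beta} is preserved. In the original units, the lower bound of Lemma~\ref{lem:pulse} and its upper bound with $0.39\,\xi$ remain valid, because $k_+\ge1$.

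Let $\tilde u$ be a maneuver of the true crane with duration $f(\alpha)$ and $L[\tilde u]\ge w(\alpha)$. Its loss is at most $2\gamma^2$. Let $m$ be the common value of the last two integrals in~\eqref{eq:loss}. Since $\delta\le2$, the half $t>0$ contributes at least $m^2/4$ to the loss. Hence $\int_{-a}^0|t|\delta\,dt\le2\gamma^2-m^2/4$. Apply $\tilde u$ to the truncated model, starting from rest at $-a$. For $t\le0$, Lemma~\ref{lem:pulse} yields
\[
\tilde q(t)\le\max q^0+0.78\gamma^2,\qquad
\tilde q(t)\ge-\tfrac12\bigl(2\gamma^2-m^2/4+\sqrt2\,m\bigr)\ge-(1+\gamma^2).
\]
By Lemma~\ref{lem:crane}(iii), $|\tilde q|<Q$ on $[-a,0]$, so $\tilde q$ is the true trajectory there. By reflection the same holds on $[0,a]$. Thus $\tilde u$ is a maneuver of the truncated model, and Proposition~\ref{prop:dom} forces $\tilde u=u_\alpha$.

In both cases, uniqueness of the maximizer makes $f$ injective. As $f$ is continuous with $f(0)=0$ and $f(\alpha)\ge2\alpha$, it is an increasing homeomorphism. Any maneuver shorter than $f(\alpha)$ can be padded with $u=0$ to that duration. It then differs from $u_\alpha$, so its displacement is less than $w(\alpha)$. This proves that $u_\alpha$ is the unique time-optimal control for the step $w(\alpha)$, and also that $w$ is strictly increasing. Finally, $w$ is continuous, $w(0)=0$, and $w\to\infty$ because $g$ is bounded.
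\end{proof}

\section{The Flexibility Penalty}

\subsection{The Pythagorean Identity and the Time-Displacement Law}

\begin{corollary}\label{cor:pyth}
Assume \textup{(S)} or \textup{(C)}, and let $T_s=2g(w^{-1}(L))$. For every $L>0$ the minimum time satisfies
\[
T^2=T_r^2+2T_s^2 .
\]
Here $T_s\le\pi/\sqrt{k_-}$ under \textup{(S)} and $T_s\le\pi\sqrt{12/11}$ under \textup{(C)}. As a function of $T$, the synchronization time is $2P$-periodic. It vanishes exactly at the natural motions $L=(nP)^2$, $n=1,2,\dots$
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with~\eqref{eq:fw}, Lemmas~\ref{lem:g} and~\ref{lem:crane}, and $f(\alpha+P)=f(\alpha)+2P$.
\end{proof}

The curve $(L,T)=(w(\alpha),f(\alpha))$ is given by quadratures. Let $V=\int_0^q\sigma$, $G=\int_0^qb$ and $q_1=q^0(\alpha)>0$. The first arc obeys $\frac12\dot q^2+V=G$, and the second obeys $\frac12\dot q^2+V+G=2G(q_1)$. If $q_2$ is the least positive root of $V+G=2G(q_1)$, then
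\begin{equation}\label{eq:closure}
g(\alpha)=I(0)+\sgn\bigl(\dot q^0(\alpha)\bigr)I(q_1),\qquad
I(\xi)=\int_\xi^{q_2}\frac{dq}{\sqrt{2\,(2G(q_1)-V(q)-G(q))}} .
\end{equation}
This replaces the trigonometric closure of~\cite{K}.

For the acceleration-driven crane put $\varphi=\arctan\epsilon$ and $\Omega^2=1/\cos\varphi$. Each arc is a tilted pendulum, $\ddot\theta=-\Omega^2\sin(\theta-u\varphi)$. In terms of Jacobi's function $\cd$, the switching angle $\theta_1$ and the moduli of the two arcs are
\[
\mathsf k_0=\sin\frac\varphi2,\qquad
\theta_1=\varphi-2\arcsin\bigl(\mathsf k_0\cd(\Omega\alpha,\mathsf k_0)\bigr),\qquad
\mathsf k^2=\mathsf k_0^2+\sin\varphi\sin\theta_1 .
\]
With principal values, \eqref{eq:closure} becomes
\[
\Omega\,g(\alpha)=\cd^{-1}\Bigl(\frac{\mathsf k_0}{\mathsf k},\mathsf k\Bigr)+\sgn\Bigl(\frac{d\theta_1}{d\alpha}\Bigr)\cd^{-1}\Bigl(\frac1{\mathsf k}\sin\frac{\theta_1+\varphi}2,\mathsf k\Bigr).
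\]

\subsection{Natural Motions at Any Stiffness Ratio}

\begin{theorem}\label{thm:local}
For every spring with $\sigma\in C^1$ there is $\gamma_0>0$ with the following property. If $\alpha>0$ and $g(\alpha)\le\gamma_0$, then $u_\alpha$ is the unique time-optimal control for the step $w(\alpha)$.
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:main}, it suffices to show that $u_\alpha$ is the unique maximizer at its duration. Suppose this fails along a sequence with $0<\gamma\to0$, with competitors $\tilde u\ne u_\alpha$. All limits below refer to this sequence.

By Lemma~\ref{lem:g}, $\operatorname{dist}(a,P\mathbb Z)\to0$. By~\eqref{eq:loss} and $\delta\le2$, both controls satisfy $\int(1+|t|)\delta\,dt\to0$. For $t\le0$ the energy $E=\frac12\dot q^2+V-q$ obeys $\dot E=-\delta\dot q$ and $\dot q^2\le2E+1/k_-$, so $E\to0$ uniformly. Near $E=0$, \eqref{eq:floquet} gives $|S_\tau(t,\tau)|\le C(1+|t-\tau|)$. By~\eqref{eq:alek}, both trajectories therefore differ from $q^0$ by $o(1)$ uniformly on $[-a,0]$. On $[0,a]$ the same holds with $-q^0$.

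Define the secant stiffness $k$ as before, but set $k=\sigma'(q^0)$ where $\Delta=0$. Then $k\to\sigma'(q^0)$ uniformly. For small $\gamma$, the function $S(\cdot,\gamma)$ is strictly convex on $[-\gamma,\gamma]$ and $S(\cdot,-\gamma)$ is strictly concave there. So $N$ has a zero $z\in(-\gamma,\gamma)$. Define $\lambda$ and $\ell$ as in Lemma~\ref{lem:switch}. For $b\equiv1$, the proof of item~(i) uses only $k>0$, Sturm separation, and the fact that no nonzero solution vanishes twice in $[-\gamma,\gamma]$. Hence item~(i) and the identity~\eqref{eq:key} hold.

Since $\dot q^0$ solves the limiting equation with $\dot q^0(0)=0$ and $\ddot q^0(0)=1$, we have $\lambda\to\dot q^0$ locally in $C^1$. Thus $z_\pm\to\pm P/2$, $s\to1$ and $t_0\to0$. By~\eqref{eq:alek}, \eqref{eq:key} and reflection, we reach a contradiction once we show
\begin{equation}\label{eq:tail}
|\dot\lambda(z_-)\,S_\tau(z_-,\tau)|<|\ell(\tau)|\qquad(-a\le\tau\le z_-).
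\end{equation}

After time $\tau$, the orbit $\hat q$ that defines $S_\tau$ is the trajectory for the deviation $\delta\mathbf 1_{(-a,\tau)}$. So the estimates above apply to it, and its state at $z_-$ tends to the turning point $(q^0(P/2),0)$, uniformly in $\tau$. Within one period of $z_-$, the function $\dot\lambda(z_-)S_\tau(\cdot,z_-)$ therefore tends uniformly to $\dot q^0$. By~\eqref{eq:floquet} and $\dot{\hat q}(z_-)\to0$, it changes by $o(1)$ per period. The left side of~\eqref{eq:tail} is thus at most $\max|\dot q^0|+o(1)|\tau|$. The right side is $(1+o(1))|\tau|$, and $|\tau|\ge P/2-o(1)$. Finally $\max|\dot q^0|<P/2$, because $\ddot q^0\le1$ and the maximal speed is reached before time $P/2$. This proves~\eqref{eq:tail}.
\end{proof}

\subsection{Failure of the Three-Switch Law}

Take a unit spring with end stops. For $\nu>1$, let $\sigma'=1$ for $|q|<1+c$ and $\sigma'=\nu$ beyond, where $c=\sqrt{\nu/(\nu+1)}$. Put $\Theta=(\nu-1)/\sqrt\nu$. Let $\Lambda(T)$ be the largest displacement of a maneuver of duration $T$. It is attained, by the usual weak compactness argument for systems affine in the control.

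\begin{theorem}\label{thm:fail}
For this spring,
\[
\limsup_{T\to\infty}\bigl(T^2/4-\Lambda(T)\bigr)\le8\pi^2/\Theta .
\]
If $\nu\ge10^4$, there are arbitrarily large steps for which no time-optimal control is bang-bang with at most three switches.
\end{theorem}

Without the stops, the upper limit equals $\pi^2/2$~\cite{K}. Stiff stops that are barely touched thus remove almost all of the loss on long maneuvers.

\begin{proof}
\emph{Five switches.} Under $u\equiv1$ the equilibrium is $q=1$, and $q^0$ has maximal speed $\rho=1$. Near this orbit $P(\rho)=\pi+2\Pi(\rho)$, with $\Pi$ as in~\eqref{eq:bilinear}, $k_1=1$ and $v_0=c$. At $\rho=1$ we have $\zeta=\nu^{-1/2}$, so $P'(1)=-\Theta$ and $P=P(1)\le2\pi$.

Write $a=nP-d$ with $0\le d<P$. If $d=0$, a natural motion has zero loss. Otherwise use $u=1$ on $[-a,0]$, except for a pulse $u=-1$ of length $\eta/a$ that starts when the state first equals $(1,-1)$. For bounded $\eta>0$, the new orbit has $\rho>1$ and $\rho=1+2\eta/a+O(a^{-2})$. The $n$th minimum of $q$ after the start has the value $1-\rho<0$. It occurs at time
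\[
-a+P+(n-1)P(\rho)+o(1)=d-2\eta\Theta/P+o(1).
\]
This time is continuous in $\eta$ and equals $d$ at $\eta=0$. So $q(0)<0$ for some $\eta\le Pd/(2\Theta)+o(1)$. Since $q(0)>0$ at $\eta=0$, a smaller $\eta$ gives $q(0)=0$. The odd extension of this control is a maneuver. By~\eqref{eq:loss} its loss is at most $4\eta\le2Pd/\Theta+o(1)$, uniformly in $d$. This proves the first claim.

\emph{Three switches.} Let $\nu\ge10^4$ and $d=P/2$. For large $n$ the loss just obtained is below $0.4$. Consider a bang-bang maneuver of the same duration with switching times $-a\le t_1\le t_2\le t_3\le a$, and write $q_i=q(t_i)$. The conditions $\int u\,dt=0$ and $\int u\dot q\,dt=0$ give
\[
t_2=t_1+t_3,\qquad q_2=q_1+q_3 .
\]
In particular $t_1\le0\le t_3$.

For the signs $+,-,+,-$ the loss is $2|t_1|t_3$. Since $|\dot q^0|\le1$, we have $q_1\ge q^0(P/2)-|t_1|\ge1.9-|t_1|$. On the third arc $\frac12\dot q^2+V-q=-2q_3\le4$, so $|\dot q|\le3$. Hence $q_1=q_2-q_3\le3(t_3-t_2)=3|t_1|$. It follows that $|t_1|\ge0.475$. By reflection $t_3\ge0.475$, and the loss exceeds $0.45$.

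For the opposite signs the loss is $2(a^2-|t_1|t_3)\ge2a\max\{a+t_1,a-t_3\}$. Suppose it is below $1$ for infinitely many $n$. Then the first and last arcs last $O(1/a)$, so $t_2=O(1/a)$ and all $q_i=O(a^{-2})$. The second arc starts within $O(1/a)$ of the origin, with energy $-2q_1=O(a^{-2})$. Its period is $P+O(a^{-2})$, which forces $q_2\to q^0(P/2)>0$. This is a contradiction.

So for large $n$, no such maneuver of duration $T=(2n-1)P$ attains $\Lambda(T)$. It remains to note that $T$ is the minimum time for the step $\Lambda(T)$. A faster maneuver could be followed by a short canonical maneuver within the linear range of the spring. That maneuver has positive displacement by Theorem~\ref{thm:main}, contradicting the definition of $\Lambda(T)$.
\end{proof}

\section{Design Guidelines}

Hypothesis (S) concerns the force-deflection curve alone and allows piecewise linear characteristics. Once it holds, Theorem~\ref{thm:main} applies for all masses, actuators and steps.

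Hypothesis (C) involves neither the cable length $l$ nor the travel distance $D$. Since $L=(1+r)D/(\epsilon l)$, Corollary~\ref{cor:pyth} shows that under (C) the crane matches the rigid-body time exactly for the cable lengths
\[
l_n=\frac{(1+r)D}{\epsilon\,n^2P^2},\qquad
P=2\int_0^{2\arctan\epsilon}\sqrt{\frac{1+r\sin^2\theta}{2(\epsilon\sin\theta+\cos\theta-1)}}\;d\theta .
\]
The container crane of~\cite{K} has $m_t=m_p=40$\,t and $F_{\max}=80$\,kN. Then $(1+r)\epsilon^2=2/9.81^2<1/48$, so Theorem~\ref{thm:main} solves its nonlinear model for every cable length and distance.

\section{Conclusions}

For the crane under (C) and for springs under (S), the three-switch structure and the Pythagorean identity hold exactly, and the nonlinearity enters only through the closure~\eqref{eq:closure}. On long maneuvers the deciding quantity is the sensitivity of the period to the energy. When it is small, correcting the phase by an early pulse costs more than it saves. When it is large, early pulses can beat central synchronization.

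The largest stiffness ratio that guarantees the three-switch law at all steps lies between $2$ and $10^4$. We have not determined it, and we do not claim that the constant in (C) is sharp.

\appendix
\section{System Dynamics and Crane Estimates}\label{app}

\emph{Two masses.} Let a force $F_{\max}u$ act on a mass $m_1$, joined to a mass $m_2$ by a spring with force $\phi(d)$ at deflection $d$. Let $X$ be the center of mass. Then $x=(m_1+m_2)X/F_{\max}$ and $q=m_1d/F_{\max}$ satisfy~\eqref{eq:model} with $b\equiv1$ and $\sigma'(q)=(m_1^{-1}+m_2^{-1})\phi'(d)$. So $\sigma$ and $\phi$ have the same stiffness ratio.

\emph{Crane.} Let $X$ be the horizontal position of the center of mass and $\theta$ the angle by which the payload lags. Put $m_0=m_t+m_p$. The Lagrangian, including the applied force, is
\[
\tfrac12m_0\dot X^2+\frac{m_tm_pl^2}{2m_0}(1+r\sin^2\theta)\,\dot\theta^2+m_pg_0l\cos\theta+F_{\max}u\Bigl(X+\frac{m_pl}{m_0}\sin\theta\Bigr).
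\]
Measure time in units of $1/\omega$, where $\omega^2=(1+r)g_0/l$, and put $x=\omega^2X/(\epsilon g_0)$. This gives $\ddot x=u$ and~\eqref{eq:crane}.

\begin{proof}[Proof of Lemma~\ref{lem:crane}]
Let $\kappa=(1+r)\epsilon^2\le1/48$. For $|\theta|<\pi/2$ put
\[
y=\frac{\sin\theta}\epsilon,\qquad c=\sqrt{1-\epsilon^2y^2},\qquad J=1+r\epsilon^2y^2=c^2+\kappa y^2,\qquad \psi=\frac yc .
\]
Regard $\beta=1/b$ as a function of $y$. Then~\eqref{eq:crane} reads
\[
\dot y=\dot q/\beta,\qquad \ddot q=(u-\psi)/\beta,\qquad \beta=\sqrt J/c=\sqrt{1+\kappa\psi^2}.
\]
In the time $\int dt/\beta$ this is the spring $y''=u-\psi(y)$, with $y'=\dot q$ and $\psi'\ge1$. Lemma~\ref{lem:g} applies to it, since its proof involves only $0\le y\le2$. It gives the stated qualitative properties of $g$. It also shows that $0\le y\le2$ and $-\sqrt8\le\dot q\le1$ on the first half of each canonical trajectory. There $c^2\ge11/12$ and $\psi<2.09$, and $\beta\le\bar\beta:=\beta|_{y=2}\le\sqrt{12/11}<1.045$. Returning to the original time gives $g\le\bar\beta\pi/2$.

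Let $Q$ be the value of $q$ at $y=4.05$.

\emph{Item (i).} Differentiation gives $\sigma'-ub'=(c+\kappa uy)/J^2$. By Cauchy--Schwarz, $c+\kappa|y|\le\sqrt{(1+\kappa)J}$, so the stiffness is at most $\sqrt{49/48}<k_+$. For $|y|\le4.05$ put $\xi=\epsilon^2y^2\le\kappa y^2\le0.342$. Then $c\ge1-\xi$, $\kappa|y|\le0.085$ and $J\le1.342-\xi$. The stiffness is thus at least $(0.915-\xi)/(1.342-\xi)^2$. This expression increases on $[0,0.342]$, and at $\xi=0$ it exceeds $0.508>k_+/2$.

\emph{Item (ii).} By symmetry take $t<0$. With $\mu(y)=y/(c^2J)$,
\[
\dot\beta=\kappa\mu\dot q,\qquad
\ddot\beta=\frac\kappa\beta\bigl(\mu'\dot q^2+\mu\,(u-\psi)\bigr),\qquad
\mu'=\frac1{c^2J}\Bigl(1+\frac{2\epsilon^2y^2}{c^2}-\frac{2r\epsilon^2y^2}J\Bigr).
\]
For $0\le y\le2$ we have $0\le\mu\le\frac{12}{11}y$ and $0\le\mu'\le\frac{12}{11}\cdot\frac{13}{11}<1.29$. Since $y\le\psi<2.09$, also $-6.75\le\mu\,(u-\psi)\le\frac3{11}$. Hence
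\[
-\tfrac17<-6.75/48\le\ddot\beta\le\bigl(8\cdot1.29+\tfrac3{11}\bigr)/48<\tfrac14 .
\]
Finally, $y\le\sqrt8\,|t|$ and $\dot q\le1$ give $\dot\beta/t\ge-\frac{12}{11}\sqrt8/48>-\frac1{14}$.

\emph{Item (iii).} We have $dq/dy=\beta$, which increases with $y\ge0$. Therefore
\[
Q-\max q^0\ge2.05\,\bar\beta>0.78\,(\bar\beta\pi/2)^2,\qquad Q\ge4.05>1+\tfrac{12}{11}\cdot\tfrac{\pi^2}4 .\qedhere
\]
\end{proof}

\end{document}
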